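# Unlabeled Data Make Wasserstein Distributionally Robust Learning Dimension-Free

Claude

*Autonomous unpublished manuscript*

## Abstract

A Wasserstein ball around the training sample certifies the risk of every classifier when it contains the true distribution. In high dimension this certificate can be vacuous until the number of labels is exponential in the dimension. Frogner, Claici, Chien, and Solomon proposed fixing the adversary's feature marginal with unlabeled data, and observed that the certificate often becomes informative. We prove that their constraint removes the dependence on dimension for every bounded feature distribution and every labeling. A radius computed from unlabeled data alone gives a set that contains the true distribution, and the squared errors of its certificates have a bounded sum over the scales of $\log\log n$. Conversely, every such summable sequence occurs as a lower bound for logistic regression, by a construction from algebraic-geometry codes. The worst-case number of labels the method needs for accuracy $\eta$ is therefore $\exp\exp\Theta(\eta^{-2})$. The guarantee holds for all costs of negative type, and fails for every other cost that is averaged over finitely-valued coordinates. For mixtures of concentrated distributions the rate becomes polynomial.

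## 1 Introduction

Distributionally robust learning (DRL) trains a classifier against an adversary who picks the data distribution from a decision set. If that set contains the true distribution, the worst-case loss bounds the true loss, simultaneously for all models and all loss functions. The bound is useful only if the set is also small.

For Wasserstein balls these two demands conflict. In dimension $d$, the radius needed to reach the true distribution from $n$ samples typically decays like $n^{-1/d}$. An adversary with this budget can erase the labels.

Frogner et al. (2019) responded by requiring the adversary to keep the feature marginal, which can be sampled without labels. In their experiments this often restored non-trivial classifiers and bounds. Their comparison sets the radius using the true distribution, and their theory concerns duality and the validity of the certificate. This leaves two questions. Does the constraint remove the curse of dimensionality, or only postpone it? And can a valid radius be found without knowing the distribution of the labels?

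We answer both. The constrained set gives certificates whose accuracy does not depend on the dimension, with no cluster, manifold, margin, or smoothness assumption. This happens even while the radius stays bounded away from zero. The radius can be computed from $O(\log\log n)$ Sinkhorn problems on unlabeled data.

The guarantee takes the form of a regularity lemma. Some sample sizes can be bad, but those with error above $\eta$ occupy only $O(\eta^{-2})$ scales of $\log\log n$, and the unlabeled data identify a good scale. We show that this description is sharp up to constants. In particular, the slow worst-case rate $(\log\log n)^{-1/2}$ is a property of the method and not of our analysis.

## 2 Background

### 2.1 Notation

The feature space $\mathcal X$ is a compact metric space, $\mathcal Y$ is a set of $K$ labels, and $\mathcal Z=\mathcal X\times\mathcal Y$. The true distribution is $P$, with feature marginal $P_X$. The examples $Z_i=(X_i,Y_i)$ are i.i.d. from $P$. The first $n$ have empirical distribution $\hat P_n$, with feature marginal $\hat P_{n,X}$.

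For a cost $k$, we write $W_k(\mu,\nu)$ for the minimum of $\int k\,d\pi$ over couplings $\pi$ of $\mu$ and $\nu$. We use the cost
$$c(z,z')=\rho(x,x')+\kappa\,\mathbf 1\{y\ne y'\},\qquad 0\le\rho\le1,\quad\kappa>0.$$
Logarithms are natural. Unless stated otherwise, $C$ denotes a constant that depends only on $\kappa$ and $K$ and may change from line to line.

### 2.2 Distributional robustness

The decision set of Frogner et al. is
$$\mathcal P_n(\varepsilon)=\{\mu:\ \mu_X=P_X,\ W_c(\mu,\hat P_n)\le\varepsilon\}.$$
They also allow interval constraints on the label probabilities. Valid intervals keep $P$ and shrink the set, so our upper bounds apply to that version too. Our lower bounds hold even when the label probabilities are known exactly.

Given losses $\ell_\theta$, the **certificate** of a decision set $\mathcal P$ is $\inf_\theta\sup_{\mu\in\mathcal P}\mathbf E^\mu\ell_\theta$. Its **error** is the amount by which it exceeds $\inf_\theta\mathbf E^P\ell_\theta$.

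### 2.3 Costs and losses

**Definition 1 (Negative type and width).** The cost $\rho$ has *negative type* if $\rho(x,x')=\|\varphi(x)-\varphi(x')\|^2$ for a continuous map $\varphi$ into a separable Hilbert space $H$. Write $v=\varphi(x)-\varphi(x')$. Let $\mathcal L$ be the class of losses $\ell$ for which some operator $B$ on $H$, of Hilbert–Schmidt norm at most $1$, satisfies
$$|\ell(z)-\ell(z')|\le\|Bv\|+\mathbf 1\{y\ne y'\}\quad\text{for all }z,z'.$$
The *width* of a decision set is
$$\operatorname{wid}\mathcal P=\sup_{\ell\in\mathcal L}\ \sup_{\mu,\mu'\in\mathcal P}\big(\mathbf E^\mu\ell-\mathbf E^{\mu'}\ell\big).$$

If $P\in\mathcal P$ and $\ell_\theta/L\in\mathcal L$ for all $\theta$, then the certificate is valid and has error at most $L\operatorname{wid}\mathcal P$.

Euclidean, squared Euclidean, $\ell_1$, and Hamming costs all have negative type. Our main example is the **Euclidean setting**
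$$\mathcal X=\{x\in\mathbb R^d:\|x\|\le\tfrac12\},\qquad\rho=\|x-x'\|,\qquad\mathcal Y=\{\pm1\},\qquad\kappa=1,$$
which uses the cost from the experiments of Frogner et al.

**Lemma 2.** *In the Euclidean setting, $\varphi$ can be chosen so that every matrix $\Theta$ admits an operator $B$ with $\|\Theta(x-x')\|\le\|Bv\|$ and $\|B\|_{\rm HS}\le2\|\Theta\|_{\rm F}$.*

The proof is in Appendix C. It follows that the logistic loss $\ell_\theta=\log(1+e^{-y\langle\theta,x\rangle})$ satisfies $\ell_\theta/2\in\mathcal L$ when $\|\theta\|\le1$. Bounded Lipschitz functions of $\Theta x$, including losses of norm-bounded neural networks, are covered in the same way, with no dependence on $d$.

### 2.4 Related work

Wasserstein balls that contain $P$ were studied by Shafieezadeh-Abadeh et al. (2015) and Mohajerin Esfahani and Kuhn (2018), using the dimension-dependent rates of Fournier and Guillin (2015).

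Later work avoids these rates in several ways. One can use a much smaller ball, which need not contain $P$, and prove a guarantee for a specified problem or loss class (Blanchet et al., 2019; Gao, 2023; Azizian et al., 2023; Birrell and Shen, 2026). One can assume independent components (Chaouach et al., 2023), or replace transport by a kernel distance (Staib and Jegelka, 2019). These approaches give faster rates than ours, for different sets or different guarantees. Blanchet and Kang (2017) use unlabeled data to restrict the adversary's support. We know of no earlier dimension-free bound on the width of a marginal-constrained Wasserstein ball that contains $P$.

Our proof borrows several ideas.

- Viewing a Sinkhorn self-potential as a unit vector in a kernel space comes from Feydy et al. (2019) and Lavenant et al. (2024).
- Trading transport cost against the logarithm of the sample size is the idea of rate–distortion theory (Saldi et al., 2015). Lemma 10 is a second-moment version of soft covering (Cuff, 2013).
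- Discarding all but logarithmically many principal components follows Boedihardjo et al. (2024) and Jain et al. (2022).
- The lower bound uses locally dense codes, as constructed by Dumer et al. (2003).
- The cancellation of noise in Section 6 is related to an observation of Landa et al. (2021) about doubly stochastic kernels.

## 3 Dimension-free certificates with unlabeled data

### 3.1 The difficulty with an unconstrained ball

In the Euclidean setting, let $Y$ be a fair sign and put
$$X=(Y/5,\,V),\tag{1}$$
where $V$ is independent of $Y$ and uniform on the sphere of radius $2/5$ in $\mathbb R^{d-1}$. The first coordinate reveals the label.

The distance from $V$ to any fixed point of that sphere concentrates exponentially around $2\sqrt2/5>1/2$. A union bound gives $W_c(P,\hat P_n)\ge1/2$ whenever $d\ge C$ and $n\le e^{d/C}$. Replacing the sample's labels by coin flips costs at most $1/2$. So every unconstrained ball that contains $P$ has certificate at least $\log2$ under the log loss.

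### 3.2 What the marginal constraint changes

A constrained adversary must spend $W_\rho(P_X,\hat P_{n,X})$ just to reach the correct marginal. Only the remainder of its budget is free. We need to show that a small remainder suffices to reach $P$, and that a small remainder cannot move the features far in any fixed direction.

Neither statement holds at every sample size. To describe when they hold, we group sample sizes into **scales**
$$I_a=\{n:\ 2^a\le\log n<2^{a+1}\},\qquad a\in\mathbb N.$$
Moving up one scale squares the sample size.

### 3.3 Main result

**Theorem 3 (Dimension-free certificates).** *There are constants $a_0$ and $C$, depending only on $\kappa$ and $K$, with the following property. For every cost $\rho$ of negative type and every marginal $P_X$, there are radii $\varepsilon_a$ and numbers $\omega_a>0$ with*
$$\sum_{a\ge a_0}\omega_a\le19$$
*such that, for every $P$ with this marginal, every $a\ge a_0$, and every $n\in I_a$, with probability at least $1-1/n$,*
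$$P\in\mathcal P_n(\varepsilon_a)\qquad\text{and}\qquad\operatorname{wid}\mathcal P_n(\varepsilon_a+\delta)\le C\sqrt{\omega_a+\delta}\quad\text{for all }\delta\ge0.$$

The proof is in Appendix A. The radii and the numbers $\omega_a$ do not depend on the labeling. The width bound also applies at the smallest valid radius $W_c(P,\hat P_n)$, since the sets are nested. For every $\eta>0$, the bound with $\delta=0$ is at most $\eta$ on all but $O(\eta^{-2})$ scales.

## 4 Algorithm and analysis

### 4.1 Choosing the radius

We use one standard fact about entropic transport (Nutz, 2022; Feydy et al., 2019). For a nonzero finite measure $\nu$ on $\mathcal X$ and a temperature $t>0$, there is a continuous function $g$ with
$$\int e^{(g(x)+g(x')-\rho(x,x'))/t}\,d\nu(x')=1\qquad\text{for all }x\in\mathcal X.\tag{2}$$
We call $g$ the **self-potential** of $\nu$. The usual statement is for probability measures, and rescaling $\nu$ shifts $g$ by a constant. For finitely supported $\nu$, the Sinkhorn iteration computes $g$.

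Let $f_t$ be the self-potential of $P_X$. At scale $a$, put $r=2^a$ and $\mathcal T_a=\{2^{-j}:0\le j\le2a\}$, and define
$$\Psi_a(R)=2\int\max_{t\in\mathcal T_a}\big(f_t(x)-Rt\big)\,dP_X(x).$$
This is a nonincreasing function of $R$. The maximum is inside the integral, so each point chooses its own temperature. The quantities in Theorem 3 are
$$\varepsilon_a=4\Psi_a(r/16)-3\Psi_a(r/8)+\frac{73K}r,\qquad\omega_a=\Psi_a(r/16)-\Psi_a(4r)+\frac1r.\tag{3}$$

They can be computed from a finite unlabeled sample.

> **Algorithm 1: DRL with a radius chosen from unlabeled data**
>
> **Given:** $n\in I_A$ labeled examples with $A\ge2a_0$, and $N_u\ge n^2$ independent unlabeled examples.
>
> 1. Compute the self-potentials of the unlabeled empirical distribution at the temperatures in $\mathcal T_A$.
> 2. Evaluate (3) with that distribution in place of $P_X$.
> 3. Choose an integer $a\in[A/2,A]$ that minimizes $\omega_a$. Set $m=\min\{n,\max I_a\}$.
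> 4. Solve the DRL problem over $\mathcal P_m(\varepsilon_a)$.

The last step is the optimization problem of Frogner et al. As in their formulation, its constraint refers to $P_X$, which their stochastic gradient method accesses by sampling.

### 4.2 A guarantee for the algorithm

**Corollary 4.** *Algorithm 1 chooses $m\ge\exp\sqrt{(\log n)/2}$. With probability at least $1-2\exp\big(-\sqrt{(\log n)/2}\big)$, its decision set contains $P$ and has width at most*
$$\frac C{\sqrt{\log\log n}}.$$

The proof is in Appendix A.6. Thus $\exp\exp(C\eta^{-2})$ labels suffice for valid certificates of error $\eta$, in every dimension and for every distribution.

## 5 Lower bounds

### 5.1 Can the rate be improved?

The next result is a converse to Theorem 3. Write $\operatorname{OPT}(\mu)=\min_{\|\theta\|\le1}\mathbf E^\mu\ell_\theta$ for the optimal logistic risk.

**Theorem 5 (Sharpness).** *There are absolute constants $a_1$ and $C$ such that the following holds in the Euclidean setting. Let $w_{a_1},\dots,w_A\ge0$ have sum at most $1$. There are a dimension $d$ and a distribution $P$ such that, with probability at least $0.99$, simultaneously for all $a_1\le a\le A$ and $n\in I_a$, every set $\mathcal P_n(\varepsilon)$ that contains $P$ also contains a distribution $\mu$ with the same label marginal and*
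$$\operatorname{OPT}(\mu)\ge\operatorname{OPT}(P)+\sqrt{w_a}/C.$$

The certificate is at least $\operatorname{OPT}(\mu)$. Two choices of weights are instructive.

1. **Equal weights.** Every valid radius and every number $m\in[\exp(2^{a_1}),n]$ of retained labels gives error at least $C^{-1}(\log\log n)^{-1/2}$. So Corollary 4 is optimal, and the worst-case label complexity of the method is $\exp\exp\Theta(\eta^{-2})$.
2. **All weight on the last scale.** The error at scale $A$ is bounded below, while Theorem 3 gives error $O(A^{-1/2})$ at an earlier scale. More labels can therefore make the certificate worse.

The proof, in Appendix B, rests on codes that beat the Gilbert–Varshamov bound. Over a long range of sample sizes, a sample from such a code is closer in Wasserstein distance to a different coset than to the code itself. If these two sets carry opposite labels, the adversary saves transport cost by exchanging the labels. It then spends the saving on another part of the distribution.

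### 5.2 Which costs admit the guarantee?

Let $\rho_0:E\times E\to[0,1]$ be symmetric and zero on the diagonal, with $E$ finite. On $\mathcal X=E^d$ put $\rho(x,x')=d^{-1}\sum_j\rho_0(x_j,x_j')$. Take two labels and $\kappa=1$.

**Proposition 6.** *If $\rho_0$ has negative type, then Theorem 3 applies for every $d$. Otherwise there is a constant $C=C(\rho_0)$ and, for each $d$, a distribution whose label is determined by the first coordinate and which has the following property. For $C\le n\le e^{d/C}$, with probability at least $1-1/n$, every $\mathcal P_n(\varepsilon)$ that contains $P$ has log-loss certificate at least $\log2$.*

The proof is in Appendix C.

### 5.3 Discussion

Among costs averaged over coordinates, negative type is exactly the condition under which the marginal constraint removes the dimension. Theorem 5 shows that the resulting worst-case rate is very slow. Its distributions are highly structured, however, and simple high-dimensional models behave much better.

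## 6 Application: High-dimensional mixtures

Call a distribution $Q$ on $\mathbb R^d$ **$\sigma$-concentrated** if $\mathbf E^Qe^{\lambda(h-\mathbf E^Qh)}\le e^{\lambda^2\sigma^2/2}$ for every real $\lambda$ and every $1$-Lipschitz $h$.

**Proposition 7.** *In the Euclidean setting, let $P=\sum_{s=1}^Mp_s\,Q_s\otimes\delta_{y_s}$, where each $Q_s$ is $\sigma$-concentrated. At the smallest valid radius $\varepsilon_*=W_c(P,\hat P_n)$,*
$$\mathbf E\big[(\operatorname{wid}\mathcal P_n(\varepsilon_*))^2\big]\le C\Big(\sqrt{M/n}+\sigma\sqrt{\log2n}\Big).$$

The proof is in Appendix C. The components may overlap or coincide, so label noise is allowed.

Example (1) has $M=2$ and $\sigma=O(d^{-1/2})$. For all sufficiently large $d$, the constrained set therefore reaches accuracy $\eta$ with $O(\eta^{-4})$ labels. The unconstrained ball of the same radius needs $e^{\Omega(d)}$ labels to certify anything. This is the kind of separation that Frogner et al. observed.

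## 7 Conclusion

Fixing the feature marginal makes Wasserstein DRL dimension-free while keeping the true distribution in the decision set. The radius and a good sample size can both be chosen without labels. In the worst case, square-summability over the scales of $\log\log n$ describes the method's errors up to constants.

Our constants are not intended for practical use. It remains open to characterize the marginals that admit polynomial rates, and to find radii that are nearly minimal for each individual marginal.

## Appendix A. Proof of the dimension-free guarantee

Translate $\varphi$ so that $\|\varphi\|\le1$, and enlarge $H$ if necessary so that it is infinite-dimensional. Fix $a\ge a_0$, $r=2^a$, and $n\in I_a$, so that $e^r\le n<e^{2r}$. The constant $a_0\ge7$ is taken large enough in terms of $\kappa$ and $K$. Write
$$D_n(Q;k)=\mathbf E\,W_k(Q,\hat Q_n),$$
where $\hat Q_n$ is the empirical distribution of $n$ draws from $Q$.

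If $0\le k\le\bar k$, optimal dual potentials may be taken with oscillation at most $\bar k$. Hence changing either argument of $W_k$ by $\zeta$ in total variation changes its value by at most $\bar k\zeta$. In particular, changing one sample point changes it by at most $\bar k/n$.

### A.1 Three lemmas

For a finite nonnegative measure $\alpha$ on $\mathcal X$, define $\|\alpha\|_t^2=\iint e^{-\rho/t}\,d\alpha\,d\alpha$.

**Lemma 8.** *For finite nonnegative measures $\alpha,\beta$ and an orthogonal projection $\Pi$ of rank $j\ge0$,*
$$\iint\exp\Big(\frac{-\rho+\frac12\|\Pi v\|^2}t\Big)\,d\alpha(x)\,d\beta(x')\le2^{j/2}\|\alpha\|_t\|\beta\|_t.$$

*Proof.* The Gaussian kernel on $H$ is positive semidefinite and translation invariant. So for every $h\in H$, Cauchy–Schwarz gives $\iint e^{-\|v-h\|^2/t}\,d\alpha\,d\beta\le\|\alpha\|_t\|\beta\|_t$. Equivalently,
$$\iint e^{(-\rho+2\langle h,v\rangle)/t}\,d\alpha\,d\beta\le e^{\|h\|^2/t}\|\alpha\|_t\|\beta\|_t.$$
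Average over $h\sim N(0,\frac t4\Pi)$, using $\mathbf Ee^{2\langle h,v\rangle/t}=e^{\|\Pi v\|^2/(2t)}$ and $\mathbf Ee^{\|h\|^2/t}=2^{j/2}$. ∎

Put $\xi_t(x,x')=e^{(f_t(x)+f_t(x')-\rho(x,x'))/t}$. By (2), it integrates to $1$ against $P_X\otimes P_X$.

**Lemma 9.**

1. *$0\le f_t\le1$.*
2. *If $0\ne\nu\le P_X$ has self-potential $g$ at temperature $t$, then $\int e^{(g-f_t)/t}\,d\nu\le1$.*
3. *If $s\le t$, then $\|e^{f_s/t}P_X\|_t\le1$ and $\int e^{(f_s-f_t)/t}\,dP_X\le1$.*

*Proof.* Apply Lemma 8 with $j=0$ and $\beta=e^{f_t/t}P_X$, which has $\|\beta\|_t=1$. By (2), every $\alpha$ satisfies
$$\int e^{-f_t/t}\,d\alpha\le\|\alpha\|_t.\tag{4}$$
Taking $\alpha=\delta_x$ gives $f_t\ge0$. Then (2) and $\rho\le1$ give $f_t\le1$.

For part 2, take $\alpha=e^{g/t}\nu$, which has $\|\alpha\|_t^2=\nu(\mathcal X)\le1$.

For part 3, Jensen's inequality gives $\|e^{f_s/t}P_X\|_t^2=\iint\xi_s^{s/t}\,dP_X\,dP_X\le1$. Apply (4) to this measure. ∎

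Part 2 is what makes the result independent of the labels. Restricting $P_X$ to a class, however irregular, raises its potential by only $O(t)$, with exponential tails.

**Lemma 10.** *Let $\mu,\nu$ be probability measures and $0\le k\le\bar k$. Suppose $q\ge0$ satisfies $\int q(z,\cdot)\,d\nu\le1$ and $\int q(\cdot,z')\,d\mu\le1$ for all $z,z'$. Then, with all integrals against $\mu\otimes\nu$,*
$$\mathbf E\,W_k(\mu,\hat\nu_n)\le\iint kq+\bar k\Big(1-\iint q+\sqrt{\tfrac1n\iint q^2}\Big).$$

*Proof.* Let $\hat q(z)=\int q(z,\cdot)\,d\hat\nu_n$. Consider the measure with density $q(z,z')/\max\{1,\hat q(z)\}$ relative to $\mu\otimes\hat\nu_n$. Its marginals are dominated by $\mu$ and $\hat\nu_n$, and its expected cost is at most $\iint kq$.

Its mass is $\int\min\{1,\hat q\}\,d\mu$. Since $\mathbf E\hat q\le1$, we have $\min\{1,\hat q\}\ge\mathbf E\hat q-|\hat q-\mathbf E\hat q|$. The expected mass is therefore at least $\iint q-(n^{-1}\iint q^2)^{1/2}$. Couple the remaining mass arbitrarily. ∎

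### A.2 Reaching the true distribution

We prove that every $P$ with marginal $P_X$ satisfies
$$D_n(P;c)\le4\Psi_a(r/16)-3\Psi_a(r/8)+72K/r+Ce^{-r/C}.\tag{5}$$

Put $R=r/8$. Let $t(x)$ be the smallest maximizer of $f_t(x)-Rt$ over $\mathcal T_a$. Comparing with $t=r^{-2}$ and using Lemma 9(1) gives
$$t(x)\le1/R+r^{-2}\le9/r.$$
In particular $2t(x)\in\mathcal T_a$, so maximality gives
$$f_{2t}(x)\le f_t(x)+Rt\qquad\text{for }t=t(x).\tag{6}$$
Since $f_t+Rt=4(f_t-Rt/2)-3(f_t-Rt)$, it follows that
$$2\int f_{2t(x)}(x)\,dP_X\le4\Psi_a(R/2)-3\Psi_a(R).\tag{7}$$

Partition $\mathcal Z$ according to the pair $(t(x),y)$. There are $J\le K(2a+1)$ pieces of positive probability. Fix one, with temperature $t$, and let $\nu\le P_X$ be the feature marginal of the restriction of $P$ to it. Let $g$ be the self-potential of $\nu$ at temperature $2t$, and put
$$\xi=e^{(g(x)+g(x')-\rho)/(2t)},\qquad G=\{g\le f_{2t}+Rt\}.$$
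Both marginals of $\xi\,\nu\otimes\nu$ equal $\nu$. We need three estimates.

*Cost.* We have $\iint\xi\log\xi\,d\nu\,d\nu\ge\iint(\xi-1)\,d\nu\,d\nu=\nu(\mathcal X)-\nu(\mathcal X)^2\ge0$. Hence
$$\iint\rho\,\xi\,d\nu\,d\nu\le2\int g\,d\nu\le2\int f_{2t}\,d\nu+4t.\tag{8}$$
The last step uses Lemma 9(2) at temperature $2t$ and the inequality $u\le e^u$.

*Discarded mass.* Lemma 9(2) and Markov's inequality give $\nu(G^c)\le e^{-R/2}$.

*Second moment.* By (6), $g\le f_t+2Rt$ holds $\nu$-almost everywhere on $G$. Thus $\xi^2\le e^{4R}\xi_t$ almost everywhere on $G\times G$, and
$$\iint_{G\times G}\xi^2\,d\nu\,d\nu\le e^{4R}.$$

Now let $q(z,z')=\xi(x,x')\mathbf 1_G(x)\mathbf 1_G(x')$ when $z$ and $z'$ lie in the same piece, and $q=0$ otherwise. This satisfies the hypotheses of Lemma 10 with both measures equal to $P$, and
$$\iint q\ge1-2Je^{-r/16},\qquad\iint q^2\le Je^{r/2}.$$
The temperatures of the pieces are dyadic and at most $9/r$, so they sum to at most $18K/r$. Since $q$ preserves labels, (7) and (8) give
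$$\iint cq\le4\Psi_a(r/16)-3\Psi_a(r/8)+72K/r.$$
Lemma 10 and $n\ge e^r$ prove (5).

### A.3 The cost that the adversary cannot avoid

Let $\Pi$ be any nonrandom orthogonal projection of rank $r$, and put $\rho_\Pi=\rho-\frac12\|\Pi v\|^2\in[0,1]$. We prove that
$$D_n(P_X;\rho_\Pi)\ge\Psi_a(4r)-Ce^{-r/C}.\tag{9}$$

This time put $R=4r$, and let $t(x)$ be the smallest maximizer for this value of $R$. Define
$$\psi(x)=f_{t(x)}(x)-Rt(x),\qquad S(x,x')=\frac{f_{t(x)}(x)+f_{t(x')}(x')-\rho_\Pi(x,x')}{t(x)+t(x')}.$$

Fix $s,s'\in\mathcal T_a$. Apply Lemma 8 at temperature $s+s'$ to the measures $e^{f_s/(s+s')}P_X$ and $e^{f_{s'}/(s+s')}P_X$. By Lemma 9(3), both have norm at most $1$. So the integral of $e^S$ over $\{t(x)=s,\ t(x')=s'\}$ is at most $2^{r/2}$. Summing over pairs gives
$$\iint e^S\,dP_X\,dP_X\le(2a+1)^22^{r/2}.$$

Since $S\le R+e^{S-R}$ and $t(x)+t(x')\le2$, we have the pointwise bound
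$$\rho_\Pi(x,x')\ge\psi(x)+\psi(x')-2e^{S(x,x')-R}.$$
Every coupling of $P_X$ and $\hat P_{n,X}$ is dominated by $\sum_iP_X\otimes\delta_{X_i}$. Therefore
$$W_{\rho_\Pi}(P_X,\hat P_{n,X})\ge\int\psi\,dP_X+\int\psi\,d\hat P_{n,X}-2e^{-R}\sum_{i=1}^n\int e^{S(x,X_i)}\,dP_X(x).$$
The right side has expectation at least $\Psi_a(4r)-2ne^{-4r}(2a+1)^22^{r/2}$. As $n<e^{2r}$, this proves (9).

### A.4 Coverage and width

Let $\Sigma=\int\varphi\otimes\varphi\,dP_X$, and let $\hat\Sigma$ be its empirical version. Choose $\Pi$ to project onto $r$ leading eigenvectors of $\Sigma$. Since $\operatorname{tr}\Sigma\le1$, we have $\|\Pi^\perp\Sigma\Pi^\perp\|_{\rm op}\le1/r$. Also $\mathbf E\|\hat\Sigma-\Sigma\|_{\rm HS}\le n^{-1/2}$.

Each of the three random variables below has bounded differences $C/n$. By McDiarmid's inequality, with probability at least $1-1/n$ all three lie within $C\sqrt{(\log n)/n}\le Ce^{-r/C}$ of their means. For $a_0$ large, (5) and (9) then give
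$$W_c(P,\hat P_n)\le\varepsilon_a,\qquad W_{\rho_\Pi}(P_X,\hat P_{n,X})\ge\Psi_a(4r)-\frac1r,\qquad\|\hat\Sigma-\Sigma\|_{\rm HS}\le\frac1r.$$
The first inequality says that $P\in\mathcal P_n(\varepsilon_a)$.

On this event, take any $\mu\in\mathcal P_n(\varepsilon_a+\delta)$ and an optimal coupling $\pi$ of $\mu$ and $\hat P_n$. Because $\mu_X=P_X$, the second inequality bounds $\int\rho_\Pi\,d\pi$ from below. Subtracting it from the total cost gives
$$\frac12\int\|\Pi v\|^2\,d\pi+\kappa\,\pi(y\ne y')\le\varepsilon_a+\delta-\Psi_a(4r)+\frac1r\le74K\omega_a+\delta.\tag{10}$$
The last step uses $\Psi_a(r/8)\ge\Psi_a(4r)$.

Let $\ell\in\mathcal L$ have operator $B$. Then
$$\|Bv\|\le\|\Pi v\|+\|B\Pi^\perp\varphi(x)\|+\|B\Pi^\perp\varphi(x')\|.$$
Under $\pi$, the second term has mean square $\operatorname{tr}(B\Pi^\perp\Sigma\Pi^\perp B^*)\le1/r$. The third has mean square at most $2/r$. Combine these bounds with (10), $\omega_a\ge1/r$, and $\pi(y\ne y')\le\sqrt{\pi(y\ne y')}$. We obtain
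$$|\mathbf E^\mu\ell-\mathbf E^{\hat P_n}\ell|\le C\sqrt{\omega_a+\delta}.$$
This holds for all $\mu$, $\ell$, and $\delta$ on the same event. The triangle inequality gives the width bound.

### A.5 Summing over scales

Let $u_a=\Psi_a(2^a/16)$, which lies in $[-1,2]$, and let $t_0=r^{-2}$. The grid $\mathcal T_{a+6}$ adds twelve temperatures $s<t_0$ to $\mathcal T_a$. For each of them, Lemma 9(3) gives $\int(f_s-f_{t_0})_+\,dP_X\le t_0$. Pointwise,
$$\max_{t\in\mathcal T_{a+6}}(f_t-4rt)\le\max_{t\in\mathcal T_a}(f_t-4rt)+4rt_0+\sum_s(f_s-f_{t_0})_+.$$
Hence $u_{a+6}=\Psi_{a+6}(4r)\le\Psi_a(4r)+32/r$, and
$$\omega_a\le u_a-u_{a+6}+33\cdot2^{-a}.$$
The sum telescopes, giving $\sum_{a\ge a_0}\omega_a\le18+66\cdot2^{-a_0}\le19$. This completes the proof of Theorem 3. ∎

### A.6 A finite unlabeled sample

**Lemma 11.** *Let $k$ be a continuous cost with values in $[0,\bar k]$. Let $\tilde Q$ be the empirical distribution of $N\ge m^2$ draws from $Q$, where $m\ge2$. With probability at least $1-N^{-2}$,*
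$$|D_m(\tilde Q;k)-D_m(Q;k)|\le C\bar k\sqrt{(\log m)/m}.$$

*Proof.* Changing one of the $N$ draws changes $D_m(\tilde Q;k)$ by at most $2\bar k/N$. By McDiarmid's inequality, it suffices to estimate its mean.

This mean is the expected transport cost between $\tilde Q$ and a resample of size $m$. Replace repeated indices in the resample by unused ones, and then delete the $m$ selected points from $\tilde Q$ and renormalize. Each operation changes the expected cost by at most $\bar km/N$. What remains is $\mathbf EW_k(\tilde Q',\hat Q_m)$, where $\tilde Q'$ consists of $N-m$ draws independent of $\hat Q_m$.

If $\hat Q_m$ has atoms $z_i$, Kantorovich duality gives
$$W_k(\mu,\hat Q_m)=\max_{\beta\in[0,\bar k]^m}\Big\{\frac1m\sum_i\beta_i+\int\min_i\big(k(z,z_i)-\beta_i\big)\,d\mu(z)\Big\}.$$
Restrict $\beta$ to the grid of mesh $\bar k/m$, which has $(m+1)^m$ points. By Hoeffding's inequality, replacing $\tilde Q'$ by $Q$ changes the expected value by at most
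$$C\bar k\Big(\frac1m+\sqrt{\frac{m\log(m+1)}{N-m}}\Big).\qquad∎$$

*Proof of Corollary 4.* Give the unlabeled examples their unobserved labels, obtaining an empirical distribution $\tilde P$. Inequalities (5) and (9) apply to $\tilde P$, with $\Psi_a$ computed from $\tilde P_X$. In (9) we keep the projection $\Pi$ defined from $P_X$.

Apply Lemma 11 to both costs and all relevant $m\le n$. With probability at least $1-1/n$, it transfers both inequalities from $\tilde P$ to $P$, at the price of another term $Ce^{-r/C}$.

Condition on such an unlabeled sample, which fixes $a$ and $m$. Section A.4 now gives coverage and width at most $C\sqrt{\omega_a}$, except with probability $1/m$. Section A.5, applied to $\tilde P_X$, gives $\omega_a\le38/A$. Finally, $A\ge C^{-1}\log\log n$ and $\log m\ge2^{A/2}\ge\sqrt{(\log n)/2}$. ∎

## Appendix B. Proof of sharpness

All constants in this appendix are absolute. Replacing $w_a$ by $(w_a+2^{-a})/2$, we may assume that $w_a\ge2^{-a-1}$.

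### B.1 A code with a nearby coset

Let $\mathbb F$ be the field with $2^{16}$ elements. We use two published results.

- For each $i\ge1$, there is a function field over $\mathbb F$ of genus at most $256^i$ with more than $N=255\cdot256^i$ rational places (Garcia and Stichtenoth, 1996).
- A function field of genus $g$ with more than $N$ rational places gives, for each $1\le D\le N$, a linear code of length $N$, minimum distance at least $D$, and dimension at least $N-D+1-g$ (Goppa's construction; Stichtenoth, 2009, Chapter 2).

For each such $N$, take a code $\mathcal C\subset\mathbb F^N$ with distance at least $33N/64$ and dimension at least $31N/64-N/255$. Replace any identically zero coordinate by a copy of a nonzero one. This preserves both bounds and makes every coordinate uniform on each coset.

Averaging over cosets, some coset $\mathcal C'$ contains $L$ words of weight exactly $N/2$, where
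$$L\ge\frac{\binom N{N/2}(2^{16}-1)^{N/2}}{2^{16N(1/2+1/64+1/255)}}\ge\frac{2^{0.68N}}{N+1}\ge2^{N/2}.$$
By linearity, each word of $\mathcal C$ has exactly $L$ words of $\mathcal C'$ at Hamming distance $N/2$, and conversely.

### B.2 The distribution

The distribution $P$ is a mixture of components supported on mutually orthogonal subspaces. The symbols $e$ below denote orthonormal vectors.

*Code components.* For each scale $a$, put $r=2^a$ and choose a code length with $2^{-13}r<N\le r/32$. Let $J=2^{18}$. For each $1\le j\le J$, create a component of weight $p_a=w_a/(2J)$ as follows.

Put $T=2^{jN/8}$. Draw a fair label, an index $h$ uniform in $\{1,\dots,T\}$, and a word $u$. The word is uniform in $\mathcal C$ for label $+1$ and uniform in $\mathcal C'$ for label $-1$. The feature vector is
$$X=\frac1{2\sqrt N}\sum_{i=1}^Ne_{h,i,u_i}.$$
Distinct points of one class are at distance at least $\sqrt{33/128}>0.507$. Each point has $L$ points of the other class at distance $1/2$. The two classes have equal means, so the component contributes nothing to $\mathbf E[YX]$.

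*Signal component.* This component has the remaining weight, which is at least $1/2$. Let $M=\lceil\exp(2^{A+2})\rceil$. Draw $I$ uniform in $\{1,\dots,M\}$ and $U$ uniform in $[-\frac12,\frac12]$, independently. Put
$$X=\frac1{2\sqrt2}(e_I,\cos U,\sin U),\qquad\mathbf E[Y\mid I,U]=U.$$

All feature vectors in the mixture have norm $1/2$ and nonnegative inner products.

### B.3 The adversary

Fix $n\in I_a$. We have $|\mathcal C|\le2^{16N}<n$ and $2^{JN/8}>2^{4r}>n2^{N/8}$. So one of the components at scale $a$ satisfies
$$n2^{N/8}\le T|\mathcal C|\le n2^{N/4}.\tag{11}$$
Call it *active*. Put $\tau=\sqrt{p_a}/4$. Obtain $\mu$ from $P$ by reversing the labels in the active component and setting $\mathbf E[Y\mid I,U]=(1-\tau)U$ in the signal component. The feature and label marginals are unchanged. We will show that, with high probability,
$$\Gamma=W_c(P,\hat P_n)-W_c(\mu,\hat P_n)\ge0.$$

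Group the features into the signal component, the active component, and the rest. Crossing these groups with the two labels gives six cells $b$. Both $P$ and $\mu$ give cell $b$ the same mass $\pi_b$. Let $\hat\pi_b$ be its empirical mass. Let $P_b,\mu_b,\hat P_b$ be the conditional distributions, with $\hat P_b=P_b$ if the cell has no samples.

The cost $c$ is a metric. Each cell has diameter at most $1/\sqrt2$, and distinct cells are at least $1/\sqrt2$ apart. Hence $1$-Lipschitz functions on the cells, shifted to take values in $[0,1/\sqrt2]$, combine into one $1$-Lipschitz function. With $\bar P=\sum_b\pi_b\hat P_b$, Kantorovich–Rubinstein duality gives
$$W_c(P,\bar P)=\sum_b\pi_bW_c(P_b,\hat P_b),$$
and likewise for $\mu$. Since $W_c(\bar P,\hat P_n)\le\sum_b|\pi_b-\hat\pi_b|$,
$$\Gamma\ge\sum_b\pi_b\big[W_c(P_b,\hat P_b)-W_c(\mu_b,\hat P_b)\big]-2\sum_b|\pi_b-\hat\pi_b|.\tag{12}$$

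The last sum has expectation $O(n^{-1/2})$. Only the four signal and active cells contribute to the first sum. Each has mass at least $1/(Cr)$. By Chebyshev's inequality, each contains $n_b\ge n/(Cr)$ samples, except with probability $Cr/n$. Condition on such counts.

*Active cells.* By (11), the sample covers at most a fraction $2^{-N/8}$ of the support of $P_b$. Thus
$$W_c(P_b,\hat P_b)\ge0.507\,(1-2^{-N/8}).$$
The features of $\mu_b$ come from the other coset. Apply Lemma 10 with $q$ equal to $T|\mathcal C|/L$ on pairs at distance $1/2$ and zero elsewhere. This gives
$$\mathbf EW_c(\mu_b,\hat P_b)\le\frac12+\sqrt{\frac{T|\mathcal C|}{Ln_b}}\le\frac12+Ce^{-r/C}.$$

*Signal cells.* Points with different indices $I$ are at distance at least $1/2$, and $M\ge n^2$. So $W_c(P_b,\hat P_b)\ge\frac12(1-1/n)$.

Any two signal points are at distance at most
$$\sqrt{\tfrac14+\tfrac18(U-U')^2}\le\tfrac12+\tfrac18(U-U')^2.$$
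Given the label $y$, the densities of $U$ under $P$ and $\mu$ are $1+yu$ and $1+(1-\tau)yu$. Both are at least $1/2$, and their distribution functions differ by at most $\tau/8$. So their quantile functions differ by at most $\tau/4$.

The empirical and true quantile functions under $P_b$ have expected squared $L^2$ distance at most $n_b^{-1/2}$. Indeed, this squared distance is bounded by their $L^1$ distance, which equals that of the distribution functions. Coupling $U$ by quantiles therefore gives
$$\mathbf EW_c(\mu_b,\hat P_b)\le\frac12+\frac{\tau^2}{64}+Ce^{-r/C}.$$

Substituting in (12), and taking $a_1$ large enough,
$$\mathbf E\Gamma\ge0.007\,p_a-\frac{p_a}{1024}-Ce^{-r/C}\ge\frac{p_a}{200}.$$
The variable $\Gamma$ has bounded differences $4/n$, and $p_a\ge1/(C\log n)$. McDiarmid's inequality gives $\Pr(\Gamma<0)\le n^{-2}$ for $a_1$ large. These probabilities sum to less than $0.01$ over all relevant $n$. When $\Gamma\ge0$, every $\mathcal P_n(\varepsilon)$ that contains $P$ also contains $\mu$.

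### B.4 The effect on the risk

Put $\bar x=\mathbf E^P[YX]$. Only the signal component contributes, so
$$\mathbf E^\mu[YX]=(1-\tau)\bar x,\qquad\|\bar x\|\ge\frac{\mathbf E[U\sin U]}{4\sqrt2}>0.01.$$
Since $\ell_\theta=\log\big(2\cosh(\langle\theta,x\rangle/2)\big)-y\langle\theta,x\rangle/2$, the function
$$V(\lambda)=\min_{\|\theta\|\le1}\Big\{\mathbf E^{P_X}\log\big(2\cosh(\langle\theta,X\rangle/2)\big)-\tfrac\lambda2\langle\theta,\bar x\rangle\Big\}$$
satisfies $V(1)=\operatorname{OPT}(P)$ and $V(1-\tau)=\operatorname{OPT}(\mu)$. It is concave, and $V(0)=\log2$.

Taking $\theta=\bar x$ and using $\log\cosh s\le s^2/2$ gives $V(1)\le\log2-\frac{15}{32}\|\bar x\|^2$. By concavity,
$$V(1-\tau)-V(1)\ge\tau\big(V(0)-V(1)\big)\ge\sqrt{w_a}/C.$$
This proves Theorem 5. ∎

## Appendix C. Remaining proofs

### C.1 Proof of Lemma 2

Let $H$ be the $L^2$ space of the measure $N(0,I_d)\otimes\sqrt{\pi/2}\,dt$ on $\mathbb R^d\times\mathbb R$. Use the classical half-space embedding
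$$\varphi(x)(g,t)=\mathbf 1\{t<\langle g,x\rangle\}-\mathbf 1\{t<0\}.$$
Then $\|v\|^2=\sqrt{\pi/2}\,\mathbf E|\langle g,x-x'\rangle|=\|x-x'\|$.

Put $\chi(t)=e^{-t^2/2}$ and $b(x)=\mathbf E\chi(\langle g,x\rangle)=(1+\|x\|^2)^{-1/2}$. Define
$$h_*=\sqrt{2/\pi}\,\chi'(t),\qquad h_\theta=\sqrt{2/\pi}\,\langle g,\theta\rangle\chi(t).$$
Their squared norms are $1/\sqrt2$ and $\sqrt2\|\theta\|^2$. Integrating in $t$, and using Gaussian integration by parts for the second identity,
$$\langle h_*,\varphi(x)\rangle=b(x)-1,\qquad\langle h_\theta,\varphi(x)\rangle=b(x)\langle\theta,x\rangle.$$
Thus $b(x)\langle\theta,x-x'\rangle=\langle h_\theta,v\rangle-\langle\theta,x'\rangle\langle h_*,v\rangle$. Since $b^{-2}\le5/4$ and $\|x'\|\le1/2$,
$$\langle\theta,x-x'\rangle^2\le\tfrac52\langle h_\theta,v\rangle^2+\tfrac58\|\theta\|^2\langle h_*,v\rangle^2.$$
The right side is a positive quadratic form in $v$ of trace at most $4\|\theta\|^2$. Sum over the rows of $\Theta$, and let $B$ be the square root of the resulting operator. ∎

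### C.2 Proof of Proposition 6

If $\rho_0$ has negative type, take the direct sum of $d$ copies of its embedding and scale by $d^{-1/2}$.

Otherwise, write $\rho_{\alpha\beta}=\iint\rho_0\,d\alpha\,d\beta$. By Schoenberg (1938), negative type is equivalent to $\rho_{uu}\le0$ for all signed measures $u$ of total mass zero. Splitting a violating $u$ into its positive and negative parts gives probability measures $\alpha,\beta$ with disjoint supports and
$$\tfrac12(\rho_{\alpha\alpha}+\rho_{\beta\beta})>\rho_{\alpha\beta}.$$
Let $P$ have fair labels and class-conditional laws $\alpha^{\otimes d}$ and $\beta^{\otimes d}$. Let $\mu$ be $P$ with its labels reversed.

Each point must travel at least to its nearest sample. Samples with the other label cost at least $1$, and Hoeffding's inequality controls those with the same label. Hence
$$\mathbf EW_c(P,\hat P_n)\ge\tfrac12(\rho_{\alpha\alpha}+\rho_{\beta\beta})-\sqrt{\log(2n)/(2d)}.$$
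Lemma 10 with $q=2\cdot\mathbf 1\{y=y'\}$ gives $\mathbf EW_c(\mu,\hat P_n)\le\rho_{\alpha\beta}+2\sqrt{2/n}$.

For $C\le n\le e^{d/C}$, these expectations differ by at least a positive constant. By McDiarmid's inequality, $W_c(\mu,\hat P_n)\le W_c(P,\hat P_n)$ with probability at least $1-1/n$. By convexity, every decision set containing $P$ then contains $(P+\mu)/2$. Under this distribution the label is a fair coin independent of the features, so every classifier has log loss at least $\log2$. ∎

### C.3 Proof of Proposition 7

Let $S$ be the component of a draw from $P$, and let $S_i$ be the component of the $i$th sample. Put $m_s=\mathbf E^{Q_s}\varphi$ and $b_s=\mathbf E^{Q_s}\|\varphi-m_s\|^2$. Independent draws from $Q_s$ and $Q_{s'}$ have mean cost
$$\bar\rho(s,s')=\|m_s-m_{s'}\|^2+b_s+b_{s'}.$$
Applying concentration to each draw in turn shows that $\rho-\bar\rho$ is sub-Gaussian with variance proxy $2\sigma^2$. Therefore
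$$\gamma=\mathbf E_{(S,X)}\max_i|\rho(X,X_i)-\bar\rho(S,S_i)|$$
satisfies $\mathbf E\gamma\le2\sigma\sqrt{\log2n}$.

Put $\bar b=\mathbf Eb_S+\frac1n\sum_ib_{S_i}$. Every coupling $\pi$ of $(S,X)$ with a uniformly chosen pair $(S_i,X_i)$ satisfies
$$\Big|\int\rho\,d\pi-\int\|m_s-m_{s'}\|^2\,d\pi-\bar b\Big|\le\gamma.\tag{13}$$
The term $\bar b$ is the same for all couplings.

Let $\zeta$ be the total variation distance between the true and empirical component weights, so that $\mathbf E\zeta\le\sqrt{M/n}$. A coupling that matches components except with probability $\zeta$ gives $\varepsilon_*\le\bar b+\gamma+2\zeta$.

Now take $\mu\in\mathcal P_n(\varepsilon_*)$ and an optimal coupling $\pi$ with $\hat P_n$. Since $\mu_X=P_X$, we can attach a component to its first point by drawing from the conditional law of $S$ given $X$. Then (13) gives
$$\int\|m_s-m_{s'}\|^2\,d\pi+\pi(y\ne y')\le2\gamma+2\zeta.\tag{14}$$

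It remains to control the residual $u=\varphi(X)-m_S$, which has $\|u\|\le1$. Let $\Sigma=\mathbf E\,u\otimes u$, with empirical version $\hat\Sigma$. For independent draws with given components, $-2\langle u,u'\rangle$ is the part of $\rho(X,X')$ orthogonal to all functions of a single draw. Hence
$$4\|\Sigma\|_{\rm HS}^2=4\,\mathbf E\langle u,u'\rangle^2\le2\sigma^2.$$
It follows that $\|\Sigma\|_{\rm op}\le\sigma$ and $\mathbf E\|\hat\Sigma\|_{\rm op}\le\sigma+n^{-1/2}$.

Under $\pi$, we have $\|Bv\|\le\|m_s-m_{s'}\|+\|Bu\|+\|Bu'\|$. Arguing as in Section A.4, with (14) in place of (10), gives
$$(\operatorname{wid}\mathcal P_n(\varepsilon_*))^2\le C\big(\gamma+\zeta+\|\Sigma\|_{\rm op}+\|\hat\Sigma\|_{\rm op}\big).$$
Taking expectations completes the proof. ∎
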